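# The First $d$ Private Samples Are Wasted: Public-Private Regression at the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian linear regression with parameter shift, combining public and private data is known not to help when both samples are much larger than the dimension $d$. We study the case where the private sample size $n$ is close to $d$. Without privacy, the two sources are strongly complementary there. We show that approximate differential privacy removes this complementarity. For $n\le d$, no private estimator improves on the public one by more than a constant factor, even with noiseless labels, although $O(\varepsilon^{-1}\log(1/\delta))$ further noiseless samples allow exact recovery. For larger $n$, the optimal error is, up to logarithmic factors, the better of the public rate and the classical private rate with $n$ replaced by $n-d$. The lower bounds come from a tracing attack that runs forward selection on the estimation error and accuses the record that is selected last.

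## 1 Introduction

Differential privacy (Dwork et al., 2006) is often used together with a public dataset that needs no protection but comes from a different distribution. Setlur, Thaker and Ullman (2025) asked whether this setting has a *sweet spot*, where the public data is too shifted, the private data is too scarce, and the two together suffice. For Gaussian linear regression they found none, assuming more than $100d$ samples from each source and a target error of at most the order of the noise.

These assumptions exclude the place where a sweet spot is easiest to find without privacy. Suppose the labels are noiseless, the public parameter is at distance $\tau$ from the private one, and there are $d-1$ private samples. The public data alone has squared error $\tau^2$. The private data alone only determines a line. Projecting the public parameter onto that line gives expected squared error $\tau^2/d$. We ask how much of this gain survives differential privacy.

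### 1.1 Contributions

We have $n$ private and $m\ge 2d+2$ public samples, with standard Gaussian features and label noise of variance $\sigma^2$. The two parameters satisfy $\|\beta_P-\beta_Q\|\le\tau$, and the goal is to estimate $\beta_P$. Least squares on the public data has squared error of order
$$R_{\rm pub}=\tau^2+\sigma^2d/m .$$

***At most $d$ private samples.*** Our first result is that only a constant factor of the gain survives.

**Theorem 1.1** (Informal; $n\le d$). *Let $\varepsilon\le1$ and $\delta\le 1/(10d)$. If $n\le d$, every $(\varepsilon,\delta)$-private estimator has squared error $\Omega(R_{\rm pub})$, for all $\sigma,\tau\ge0$. If $\sigma=0$, then $d+O(\varepsilon^{-1}\log(1/\delta))$ private samples suffice for exact recovery.*

***More than $d$ private samples.*** Our second result gives the rate on the other side of the threshold.

**Theorem 1.2** (Informal; $n>d$). *Let $n^{-1/2}\le\varepsilon\le1$, $\delta\le\varepsilon^2/(10n)$ and $\min\{d,n-d\}\gtrsim\varepsilon^{-1}\log n\log(1/\delta)$. Up to logarithmic factors, the optimal squared error is*
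$$\min\left\{R_{\rm pub},\ \ \frac{\sigma^2d}{n-d}+\frac{\sigma^2d^2}{\varepsilon^2(n-d)^2}\right\},$$
*and it is attained by an estimator that uses only one of the two sources.*

To our knowledge this is new even without public data. At $n=(1+\eta)d$ with $\eta\le1$, the earlier non-private and private lower bounds give $\sigma^2/\eta$ and $\sigma^2/\varepsilon^2$. The true rate is $\sigma^2/(\eta\varepsilon)^2$, so privacy squares the interpolation peak.

***Label privacy.*** The extra factor $1/\eta$ is the cost of protecting the features.

**Theorem 1.3** (Informal; label privacy). *In the setting of Theorem 1.2 with $n\le2d$, if only the labels are private, squared error $\tilde O\big(\sigma^2d/(\varepsilon^2(n-d))\big)$ is achievable.*

***Proof Techniques.*** By Theorem 1.3, no argument that fixes the design and uses only the privacy of the labels can prove Theorem 1.2. We keep the Gaussian prior on the shift used by Setlur et al., and replace their correlation statistic by an event of probability about $1/n$ that depends on the features. Its analysis reduces to a convexity property of the first Dirichlet eigenvalue of the Ornstein–Uhlenbeck process.

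### 1.2 Related Work

***Public-private estimation.*** The closest work is Setlur et al. (2025), whose model and question we adopt. Lower bounds without shift are due to Bassily et al. (2020), Lowy et al. (2024) and Ullah et al. (2024). Kovačević et al. (2026) compute the asymptotic risk of weighted ridge regression on shifted, privatized sources, each with more samples than dimensions.

***Private regression.*** Cai, Wang and Zhang (2021) identified the rate $\sigma^2(d/n+d^2/(n\varepsilon)^2)$. Brown et al. (2024) attain it up to logarithms by stabilizing least squares, when $n$ exceeds $d$ by a factor depending on the privacy parameters. For $n$ proportional to $d$, Dwork, Tankala and Zhang (2024) give exact errors of particular algorithms, and Bombari et al. (2025) give optimal rates under concentrated privacy for small $d/n$. Kaplan et al. (2024) privately solve worst-case linear systems, measuring error by the number of violated equations. None of these gives the optimal error as $n/d\to1$.

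***Sources of our tools.*** Our attack belongs to the fingerprinting family (Bun, Ullman and Vadhan, 2014), in the Bayesian form of Narayanan (2023). The selection rule is orthogonal least squares (Chen, Billings and Luo, 1989), and its leave-one-out use is familiar from sample compression. The link between square-root boundaries and Ornstein–Uhlenbeck eigenvalues, including the critical value used below, goes back to Breiman (1967). Our estimator combines propose-test-release (Dwork and Lei, 2009) with a local form of the minimax argument behind Kirszbraun's extension theorem. Its noiseless case is a routine use of propose-test-release.

## 2 Technical Overview

***The attack.*** Take $n=d$ and $\sigma=0$, and let $w=\hat\beta-\beta_P$. Choose the feature vector most aligned with $w$, project it out of $w$ and of the other features, and repeat. Exactly one record is left at the end. That record has no influence on the earlier choices. So we can run the procedure without record $i$, and accuse $i$ if $x_i$ would have lost every round. A true member is accused with probability at least $1/d$ on average. By privacy, an independent Gaussian vector must also be accused with probability $\Omega(1/d)$.

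***The chance of a false accusation.*** Suppose the winner of the round in dimension $k$ has squared cosine $b^2/k$ with the residual. Then $\log\|w\|^2$ falls by about $b^2/k$. Meanwhile the inner product of an independent Gaussian with the unit residual runs as an Ornstein–Uhlenbeck process for time $b^2/k$, and it must stay in $[-b,b]$. This costs a factor of about $\exp(-b^2\lambda(b)/k)$, where $\lambda(b)$ is the first Dirichlet eigenvalue of that interval.

The estimator influences the values of $b$, so we need a bound for all of them. We show that $b^2\lambda(b)$ is convex in $b^2$ and equals $1$ at $b=1$. Hence $b^2\lambda(b)\ge1+q(1-b^2)$ for a constant $q$, which is positive. Both terms telescope over the rounds, and the probability of a false accusation is at most
$$\frac Cd\left(\frac{\|w\|^2}{d\,\|w_{\rm end}\|^2}\right)^q .$$
The final residual $w_{\rm end}$ lies in a direction that the other records do not observe, so $\|w_{\rm end}\|^2\gtrsim\tau^2/d$. Therefore $\|w\|\gtrsim\tau$.

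***More samples and smaller $\varepsilon$.*** For $n>d$ we pad the features with $n-d$ independent coordinates, which makes the system square again. For small $\varepsilon$ we average many randomized runs of the estimator and attack the average.

## 3 Preliminaries

A sample with parameter $\beta$ is a pair $(x,\langle x,\beta\rangle+\xi)$, where $x\sim N(0,I_d)$ and $\xi\sim N(0,\sigma^2)$ are independent. An estimator is *$\alpha$-accurate* if it is within $\alpha$ of $\beta_P$ with probability at least $2/3$ whenever $\|\beta_P-\beta_Q\|\le\tau$. Lower bounds on $\alpha$ imply lower bounds on expected error by Markov's inequality. We write $j=n-d$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 3.1.** An estimator $M$ is *$(\varepsilon,\delta)$-DP* if, for every public dataset, all private datasets $D,D'$ differing in one record, and every event $S$,
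$$\Pr(M(D)\in S)\le e^\varepsilon\Pr(M(D')\in S)+\delta .$$
It is *label-DP* if this holds whenever $D,D'$ differ in one label.

We use the following standard facts.

- **(F1)** The output laws on neighboring datasets can be written as $(1-\delta)P+\delta P'$ and $(1-\delta)Q+\delta Q'$ with $\mathrm{KL}(P\|Q)\le\varepsilon^2/2$ (Bun and Steinke, 2016).
- **(F2)** The composition of $L$ runs is $(\varepsilon\sqrt{2L\ln(1/\delta')}+L\varepsilon(e^\varepsilon-1),\,L\delta+\delta')$-DP. For $\varepsilon<1$, adding $N(0,2\Delta^2\varepsilon^{-2}\ln(2/\delta)I)$ to a function of $\ell_2$ sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP (Dwork and Roth, 2014).
- **(F3)** Let $A$ be an $N\times p$ standard Gaussian matrix with $N\ge p$. Then $\Pr(\|A\|>\sqrt N+\sqrt p+t)\le e^{-t^2/2}$, and $\mathbb E\operatorname{tr}(A^\top A)^{-1}=p/(N-p-1)$ if $N\ge p+2$. Also $s_{\min}(A)\ge c(N-p+1)/\sqrt N$, except with probability $2e^{-c(N-p+1)}$ (Rudelson and Vershynin, 2009).
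- **(F4)** $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$ (Donsker–Varadhan).

## 4 Lower Bounds at the Interpolation Threshold

We first state a Bayesian bound with no public data. Expressions with $j$ in the denominator are read as $+\infty$ when $n\le d$.

**Theorem 4.1** (Small-ball bound). *There are absolute constants $q\in[3/14,1/4)$ and $C$ with the following property. Let $\beta\sim N(0,s^2I_d/d)$, and let $M$ be $(\varepsilon,\delta)$-DP on $n$ samples with parameter $\beta$. Put $V=\min\{s^2,\sigma^2nd/j^2\}$. Then for every $r>0$,*
$$\Pr(\|M-\beta\|\le r)\le Ce^\varepsilon(r^2/V)^q+\max\{n,d\}\,\delta .$$

**Theorem 4.2** (Public-private lower bound). *Let $\varepsilon\le1$ and $\delta\le1/(10\max\{n,d\})$. Every $\alpha$-accurate $(\varepsilon,\delta)$-DP estimator satisfies*
$$\alpha^2\ge c\min\left\{R_{\rm pub},\ \frac{\sigma^2d}{j}+\frac{\sigma^2d^2}{j^2}\right\}.\tag{1}$$
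*If in addition $n>d$, $\varepsilon\ge n^{-1/2}$ and $\delta\le\varepsilon^2/(10n)$, then*
$$\alpha^2\ge c\min\left\{R_{\rm pub},\ \frac{\sigma^2d^2}{\varepsilon^2j^2\ln n}\right\}.\tag{2}$$

***Proof Sketch.*** Appendix A bounds the probability of a false accusation. Appendix B.1 combines this with the posterior variance of $\beta$ in the last remaining direction, which gives Theorem 4.1. Appendix B.2 replaces the public data by a Gaussian prior with $s^2\asymp R_{\rm pub}$, which gives (1). Appendix B.3 proves (2) by averaging.

## 5 Matching Upper Bounds

By (F3), least squares on the public data has expected squared error at most $2R_{\rm pub}$. The other term is attained without public data. Let $\varepsilon\le1$, $\delta\le1/10$ and $\kappa=\lceil4\varepsilon^{-1}\ln(2/\delta)\rceil$.

**Theorem 5.1** (Private data alone). *If $\min\{d,j\}\ge C\kappa\ln n$, there is an $(\varepsilon,\delta)$-DP estimator whose squared error, for every $\beta_P\in\mathbb R^d$ and with probability at least $2/3$, is at most*
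$$C\sigma^2\left(\frac dj+\frac{d^2\ln n\,\ln(1/\delta)}{\varepsilon^2j^2}\right).$$
*If $\sigma=0$, then $j\ge7\kappa$ suffices to output $\beta_P$ exactly with probability at least $1-\delta$.*

**Theorem 5.2** (Label privacy). *If $C\kappa\ln n\le j\le d$, there is an $(\varepsilon,\delta)$-label-DP estimator whose squared error, in the same sense, is at most $C\sigma^2d\ln^3n\,\ln(1/\delta)/(\varepsilon^2j)$.*

***Proof Sketch.*** On typical data, deleting $7\kappa$ records moves least squares by at most $\Delta\asymp\sigma\sqrt{\kappa d\ln n}/j$. We extend it, approximately, to all nearly typical datasets with sensitivity $\Delta/\sqrt\kappa$. We then test that the input is nearly typical and add Gaussian noise. With public features, the noise can be shaped to the design. See Appendix C.

Theorems 4.2, 5.1 and 5.2 imply the three theorems of the introduction.

## 6 Discussion and Limitations

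Near $n=d$, the absence of a sweet spot is caused by privacy, since the non-private problem has a large one. The phenomenon found by Setlur et al. therefore extends to every ratio of shift to noise and to underdetermined private data.

For $n\le d$ our bounds match up to an absolute constant, which is large and which we have not optimized. In Theorem 1.2 they differ by a factor $O(\log^2n\log(1/\delta))$. We do not determine the rate in general when $0<n-d\lesssim\varepsilon^{-1}\log n\log(1/\delta)$. Our estimators are not computationally efficient, and the lower bounds use Gaussian features.

## A The Probability of a False Accusation

Let $\gamma=N(0,1)$. Let $T_t$ be the Ornstein–Uhlenbeck semigroup on $L^2(\gamma)$, with generator $\mathcal L=\frac12(\partial^2-z\partial)$, so that
$$T_tf(z)=\mathbb Ef\big(e^{-t/2}z+\sqrt{1-e^{-t}}\,g\big),\qquad g\sim\gamma .$$
Let $\lambda(b)$ be the first Dirichlet eigenvalue of $-\mathcal L$ on $(-b,b)$. Let $\mathbf 1_b$ denote multiplication by the indicator of $[-b,b]$.

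**Lemma A.1.** *There is $q\in[3/14,1/4)$ such that $\lambda(b)\ge(1+q)/b^2-q$ for all $b>0$.*

*Proof.* The function $1-z^2$ is positive on $(-1,1)$, vanishes at $\pm1$, and satisfies $\mathcal L(1-z^2)=-(1-z^2)$. Thus $\lambda(1)=1$.

Conjugation by $e^{-z^2/4}$ turns $-\mathcal L$ into $-\frac12\partial^2+z^2/8-1/4$. Let $\psi_b$ be the positive, even, normalized ground state of this operator in $L^2((-b,b),dz)$, and put $\mu(b)=\int z^2\psi_b^2$. Substituting $z=by$ and $v=b^2$ shows that $\Theta(v)=v\lambda(\sqrt v)$ is the ground energy of
$$-\tfrac12\partial_y^2+v^2y^2/8-v/4\quad\text{on }(-1,1).$$
This eigenvalue is simple, so first-order perturbation theory gives $\Theta'(v)=(\mu(\sqrt v)-1)/4$.

Let $b<b'$, so that $\lambda(b)>\lambda(b')$. The Wronskian $W=\psi_b'\psi_{b'}-\psi_b\psi_{b'}'$ has $W(0)=0$ and
$$W'=-2(\lambda(b)-\lambda(b'))\psi_b\psi_{b'}<0\quad\text{on }(0,b).$$
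Hence $\psi_b/\psi_{b'}$, extended by zero beyond $b$, is nonincreasing in $|z|$. It follows that $\mu(b)\le\mu(b')$, so $\Theta$ is convex.

Therefore $\Theta(v)\ge1-q(v-1)$ with $q=(1-\mu(1))/4$, and we divide by $v$. Finally, $\psi_1^2\propto(1-z^2)^2e^{-z^2/2}$. Dropping the decreasing factor $e^{-z^2/2}$ raises the second moment to $1/7$, so $0<\mu(1)\le1/7$. ∎

**Lemma A.2** (One round). *Let $k\ge2$, $\rho\in[0,1)$, $e^{-t}=1-\rho$ and $b^2=\rho k(1+k^{-1/4})$. Then the operator norm on $L^2(\gamma)$ satisfies*
$$\|T_t\mathbf 1_b\|\le\exp\left(qt-\frac{1+q}k+Ck^{-5/4}\right).$$

*Proof.* If $\rho=0$, the operator is zero. If $\rho>1/2$, then $qt\ge q\ln2$, and the right side is at least $1$ for a suitable $C$. So assume $0<\rho\le1/2$, and put $b'=b(1+k^{-1/4})$.

We have $\|T_t\mathbf 1_b\|^2=\|\mathbf 1_bT_{2t}\mathbf 1_b\|$. Split $T_{2t}$ according to whether the Ornstein–Uhlenbeck path leaves $(-b',b')$ by time $2t$. The paths that stay give the killed semigroup, whose norm is $e^{-2t\lambda(b')}$. The others give a nonnegative kernel that is symmetric with respect to $\gamma$. By Schur's test, its restriction to $[-b,b]$ has norm at most the largest exit probability from a point $|z|\le b$.

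The path from $z$ is $e^{-u/2}(z+B_{e^u-1})$ for a Brownian motion $B$, and $e^{2t}-1\le6\rho$. The exit probability is therefore at most
$$2\exp\big(-(b'-b)^2/(12\rho)\big)\le2e^{-\sqrt k/12}.$$
By Lemma A.1 and $t\ge\rho$,
$$t\lambda(b')\ge\frac{1+q}{k(1+k^{-1/4})^3}-qt\ge\frac{1+q}k-Ck^{-5/4}-qt .$$
Thus
$$\|T_t\mathbf 1_b\|^2\le\exp\big(2qt-2(1+q)/k+Ck^{-5/4}\big)+2e^{-\sqrt k/12}.$$
The first term is at least $e^{-2}$ and the second is $O(k^{-5/4})$, so the second is absorbed by enlarging $C$. ∎

Let $E_1\subset\dots\subset E_N=\mathbb R^N$ be subspaces with $\dim E_k=k$ and orthogonal projections $P_k$. For $w\in\mathbb R^N$, put $w_k=P_kw$ and $\rho_k=1-\|w_{k-1}\|^2/\|w_k\|^2$, with $\rho_k=0$ if $w_k=0$. Say that $x$ *survives* if
$$\langle x,w_k\rangle^2\le\rho_k\|P_kx\|^2\|w_k\|^2\qquad\text{for }k=2,\dots,N .$$

**Lemma A.3** (Survival). *For any such subspaces, any $w$ with $w_1\neq0$, and $x\sim N(0,I_N)$,*
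$$\Pr(x\text{ survives})\le CN^{-1-q}\big(\|w\|^2/\|w_1\|^2\big)^q .$$

*Proof.* Put $z_k=\langle x,w_k\rangle/\|w_k\|$. Then
$$z_k=\sqrt{1-\rho_k}\,z_{k-1}+\sqrt{\rho_k}\,g_k ,$$
where $g_k$ is the coordinate of $x$ along a unit vector in $E_k\cap E_{k-1}^\perp$. In particular $g_k\sim\gamma$ is independent of $P_{k-1}x$.

Define $t_k,b_k$ from $\rho_k$ as in Lemma A.2. Given $P_Kx$, the probability that $|z_k|\le b_k$ for all $k>K$ is $h_K(z_K)$, where
$$h_K=(T_{t_{K+1}}\mathbf 1_{b_{K+1}})\cdots(T_{t_N}\mathbf 1_{b_N})\,1 .$$
Since $\sum_{k=2}^Nt_k=\ln(\|w\|^2/\|w_1\|^2)$ and $\sum_kk^{-5/4}<\infty$, Lemma A.2 gives
$$\|h_K\|_{L^2(\gamma)}\le C(K/N)^{1+q}\big(\|w\|^2/\|w_1\|^2\big)^q .$$

For $K\ge2$, let $\mathcal B_K$ be the event $\|P_Kx\|^2>K(1+K^{-1/4})$. Its probability is at most $e^{-\sqrt K/8}$. Let $\mathcal B_1$ be the sure event. If $x$ survives and $K$ is the largest index for which $\mathcal B_K$ holds, then $|z_k|\le b_k$ for all $k>K$. By Cauchy–Schwarz,
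$$\Pr(x\text{ survives})\le\sum_{K=1}^N\mathbb E\big[1_{\mathcal B_K}h_K(z_K)\big]\le\sum_{K=1}^N\Pr(\mathcal B_K)^{1/2}\|h_K\|_{L^2(\gamma)} .$$
The claim follows because $\sum_KK^{1+q}e^{-\sqrt K/16}<\infty$. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 4.1

An estimator may ignore records, so assume $n\ge d$. We may also assume $V>0$. Append $j$ independent standard Gaussian coordinates to each feature vector, obtaining $\tilde x_1,\dots,\tilde x_n\in\mathbb R^n$. These are almost surely linearly independent. Put $w=(M-\beta,0)\in\mathbb R^n$.

**Forward selection.** Start with $E_n=\mathbb R^n$. Given $E_k$ with $k\ge2$, choose the unused index $l$ that maximizes $\langle\tilde x_l,w_k\rangle^2/\|P_k\tilde x_l\|^2$, breaking ties by index. Set $E_{k-1}=E_k\cap\tilde x_l^\perp$. The maximum equals $\|w_k\|^2-\|w_{k-1}\|^2=\rho_k\|w_k\|^2$.

Let $A_i$ be the event that $\|w\|\le r$ and that $\tilde x_i$ survives for the subspaces obtained by running this procedure without index $i$. The run on all $n$ indices leaves one index $i$ unused. The run without that index makes the same choices, and $\tilde x_i$ survives it. Hence
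$$\Pr(\|M-\beta\|\le r)\le\sum_{i=1}^n\Pr(A_i).\tag{3}$$

**Privacy.** Let $M^i$ be the output when record $i$ is replaced by $(0,0)$. Define $A_i'$ like $A_i$, with $M^i$ in place of $M$. Conditional on $\beta$, the data and the padding, both events say that the output lies in the same fixed set. So
$$\Pr(A_i)\le e^\varepsilon\Pr(A_i')+\delta .\tag{4}$$

In $A_i'$, the vector $\tilde x_i$ is independent of $w$ and of the subspaces. The line $E_1$ is spanned by a unit normal $u=(u_1,u_2)\in\mathbb R^d\times\mathbb R^j$ to the other padded features. Lemma A.3 gives
$$\Pr(A_i')\le Cn^{-1-q}r^{2q}\,\mathbb E|\langle M^i-\beta,u_1\rangle|^{-2q}.$$

Given the other records, their padding and $M^i$, the variable $\langle\beta,u_1/\|u_1\|\rangle$ is Gaussian. Call its variance $1/p$. Since $2q<1/2$, we have $\sup_a\mathbb E|g-a|^{-2q}\le C$ for $g\sim\gamma$. Thus
$$\Pr(A_i')\le Cn^{-1-q}r^{2q}\,\mathbb E\big(p/\|u_1\|^2\big)^q.\tag{5}$$

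**The posterior precision.** With a random sign, $u$ is uniform on the sphere. Given $u$, the other features are independent $N(0,I_d-u_1u_1^\top)$ vectors. Their coordinates along $u_1$ form a vector $a\sim N(0,\|u_2\|^2I_{n-1})$. Their remaining coordinates form an independent $(n-1)\times(d-1)$ standard Gaussian matrix $Y$.

If $j=0$, then $a=0$ and $p=d/s^2$. Otherwise $\sigma>0$, and integrating out the other $d-1$ coordinates of $\beta$ gives
$$p=\frac d{s^2}+a^\top\Big(\sigma^2I+\frac{s^2}dYY^\top\Big)^{-1}a .$$
Append $2j+1$ Gaussian columns to $Y$, so that it has $n+j$ columns. This lowers the trace of the inverse by at most $(2j+1)/\sigma^2$. By (F3),
$$\mathbb E\operatorname{tr}\Big(\sigma^2I+\frac{s^2}dYY^\top\Big)^{-1}\le\frac{3j}{\sigma^2}+\frac d{s^2}\cdot\frac{n-1}j .$$
Since $\mathbb E\|u_2\|^2=j/n$, we get $\mathbb Ep\le2d/s^2+3j^2/(n\sigma^2)$. In both cases $\mathbb Ep\le5d/V$.

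A $\chi_d$ variable has the law of $\|u_1\|$ times an independent $\chi_n$ variable. So for $0<h\le2/3$,
$$\mathbb E\|u_1\|^{-h}=\mathbb E\chi_d^{-h}/\mathbb E\chi_n^{-h}\le C(n/d)^{h/2}.$$
Hölder's inequality, with $h=2q/(1-q)$, now gives $\mathbb E(p/\|u_1\|^2)^q\le C(n/V)^q$. By (5), $\Pr(A_i')\le Cn^{-1}(r^2/V)^q$. Combining this with (3) and (4) proves the theorem. ∎

### B.2 Removing the Public Data

**Lemma B.1.** *Suppose $M$ is $\alpha$-accurate and $(\varepsilon,\delta)$-DP. There are $s^2\ge R_{\rm pub}/100$ and an $(\varepsilon,\delta)$-DP estimator $M'$, using only $n$ private samples, such that $\Pr(\|M'-\beta\|\le\alpha)\ge0.6$ when $\beta\sim N(0,s^2I/d)$.*

*Proof.* If $\tau^2\ge\sigma^2d/m$, take $s^2=\tau^2/20$ and simulate public data with $\beta_Q=0$. The promise $\|\beta\|\le\tau$ fails with probability at most $1/20$.

Otherwise put $v=\sigma^2/(25m)$ and $s^2=dv/2$. Draw $b\sim N(0,2vI)$, and set $\beta_P=\beta_Q=\beta+b/2$. Then $b\mid\beta_P\sim N(\beta_P,vI)$. Adding $\langle x_i,b/2\rangle$ to each private label gives samples with parameter $\beta_P$.

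Draw a public design $Z$. By (F3), $\|Z\|^2\le25m$ with probability at least $0.98$. On this event, the labels
$$Zb+N\big(0,\sigma^2I-vZZ^\top\big)$$
have the correct law given $Z$ and $\beta_Q$. Run $M$ and subtract $b/2$. ∎

Apply Theorem 4.1 to $M'$ with $r=\alpha$. It gives $0.5\le C(\alpha^2/V)^q$. Since $nd/j^2=d/j+d^2/j^2$, this proves (1).

### B.3 The Dependence on $\varepsilon$

Let $M'$ and $s$ be as in Lemma B.1, and put
$$L=\big\lfloor d/(100n\varepsilon^2\ln n)\big\rfloor\le d .$$
Let $K$ be a large absolute constant. If $L\le K^4$, then (2) follows from (1). If $\alpha\ge s/K$, then (2) is immediate. Assume neither holds, and set $s_0=K\alpha/\sqrt L\le\alpha/K$. The constants below do not depend on $K$.

We build an estimator for samples with parameter $\theta\sim N(0,s_0^2I/d)$.

**One run.** Draw a Haar orthogonal matrix $O$ and $b\sim N(0,(s^2-s_0^2)I/d)$. Apply $M'$ to the records $(Ox_i,\,y_i+\langle Ox_i,b\rangle)$. These are samples with parameter $\beta=O\theta+b\sim N(0,s^2I/d)$, and their law given $(\theta,O,b)$ depends only on $\beta$.

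Let $U$ be the projection of $O^\top(M'-b)$ onto the ball of radius $2\alpha$. Then
$$U=\chi\,(\theta+e),\qquad e=O^\top(M'-\beta),\qquad 0<\chi\le1 .$$
We have $\chi=1$ when $\|\theta\|,\|e\|\le\alpha$, so $\mathbb E\chi\ge0.55$.

In the next two steps, condition on a value of $\theta$ with $s_0/2\le\|\theta\|\le2s_0$, and put $\nu=\theta/\|\theta\|$. Then $\chi\|e\|\le3\alpha$.

**Error along $\theta$.** The vector $O\nu$ is uniform on the sphere. By data processing, its mutual information with $M'-\beta$ is at most
$$I(O\nu;\beta)\le\frac{d\|\theta\|^2}{2(s^2-s_0^2)}\le\frac{4ds_0^2}{s^2}.$$
For every fixed unit vector $a$, we have $\mathbb E\exp(d\langle a,O\nu\rangle^2/4)\le\sqrt2$. Applying (F4) to the direction of $M'-\beta$ gives
$$\mathbb E\langle\chi e,\nu\rangle^2\le C\alpha^2\big(s_0^2/s^2+1/d\big)\le Cs_0^2/K^2.\tag{6}$$

**Error orthogonal to $\theta$.** Let $U_\perp$ be the component of $U$ orthogonal to $\theta$. It has norm at most $2\alpha$, and its law is invariant under orthogonal maps fixing $\theta$. Thus $W=U_\perp+N(0,\alpha^2I/d)$ is centered and subgaussian, with variance proxy $C\alpha^2/d$.

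One run is an $(\varepsilon,\delta)$-DP function of the dataset $D$. By (F1) and convexity, the laws of $W$ on neighboring datasets have KL divergence at most $\varepsilon^2/2+8d\delta\le2\varepsilon^2$. The records are independent given $\theta$, so
$$I(W;D)\le\sum_iI(W;D_i\mid D_{-i})\le2n\varepsilon^2 .$$
Applying (F4) to linear functions of $W$, for each $D$, gives
$$\mathbb E\big\|\mathbb E[U_\perp\mid D]\big\|^2\le\frac{C\alpha^2}d\,I(W;D)\le\frac{C\alpha^2}L.\tag{7}$$

**Averaging.** Make $L$ independent runs on the same $D$, and let $\bar U,\bar\chi$ be the averages. Given $D$, the total variance of $\bar U_\perp$ is at most $4\alpha^2/L$. Together with (6) and (7), this gives, for every $\theta$ as above,
$$\mathbb E\|\bar U-\bar\chi\theta\|^2\le Cs_0^2/K^2 .$$

Now average over $\theta$ as well. We have $\Pr(\bar\chi\ge1/4)\ge0.4$ and $\mathbb E(\|\theta\|-s_0)^2\le Cs_0^2/d\le Cs_0^2/K^4$. By Markov's inequality, with probability at least $0.3$ the estimator $s_0\bar U/\|\bar U\|$ is within $Cs_0/K$ of $\theta$.

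By (F2) with $\delta'=1/(20n)$, this estimator is $(1,1/(10n))$-DP. Theorem 4.1 therefore gives
$$s_0^2/K^2\ge c\min\{s_0^2,\ \sigma^2nd/j^2\}.$$
For $K^2>1/c$, the minimum must be the second term. Hence $\alpha^2\ge cL\sigma^2nd/j^2$, which is (2). ∎

## C Proofs of the Upper Bounds

Write $d_H$ for the Hamming distance between datasets.

**Lemma C.1** (Local extension). *Let $\mathcal G$ be a set of datasets, and let $F:\mathcal G\to\mathbb R^d$ satisfy $\|F(E)-F(E')\|\le\Delta$ whenever $d_H(E,E')\le7\kappa$. There is an $(\varepsilon,\delta)$-DP algorithm that, on each $D\in\mathcal G$ and with probability at least $1-\delta$, outputs $v_D+N(0,2\Delta^2I/\varepsilon)$, where $\|v_D-F(D)\|\le\Delta$.*

*Proof.* For $D$ with $d_H(D,\mathcal G)\le2\kappa$, define
$$\Phi_D(v)=\sup\Big\{\|v-F(E)\|^2-\frac{\Delta^2}\kappa d_H(E,D)\ :\ E\in\mathcal G,\ d_H(E,D)\le3\kappa\Big\}.$$
The function $\Phi_D(v)-\|v\|^2$ is convex. So $\Phi_D$ has a unique minimizer $v_D$, and
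$$\Phi_D(v)\ge\Phi_D(v_D)+\|v-v_D\|^2.\tag{8}$$
The minimizer lies in the closed convex hull of the points $F(E)$ in the supremum, since projecting onto that hull increases no term. In particular $\|v_D-F(D)\|\le\Delta$ for $D\in\mathcal G$.

Let $D,D'$ be neighbors, both within $2\kappa$ of $\mathcal G$. The points $F(E)$ appearing for either one have a closed convex hull $H$ of diameter at most $\Delta$. For $v\in H$, a term with $d_H(E,D)=3\kappa$ is at most $-2\Delta^2$, while the term of a nearest $E$ is at least $-2\Delta^2$. We may therefore restrict the supremum to $d_H(E,D)\le3\kappa-1$, and all such $E$ are admissible for $D'$.

By symmetry, $|\Phi_D-\Phi_{D'}|\le\Delta^2/\kappa$ on $H$. Adding (8) for $D$ at $v_{D'}$ and for $D'$ at $v_D$ gives $\|v_D-v_{D'}\|^2\le\Delta^2/\kappa$.

Set $v_D=0$ for all other datasets. The algorithm outputs $0$ if $d_H(D,\mathcal G)+\mathrm{Lap}(2/\varepsilon)>\kappa$, and outputs $v_D+N(0,2\Delta^2I/\varepsilon)$ otherwise. If two neighbors are both within $2\kappa$ of $\mathcal G$, this composes an $\varepsilon/2$-DP test with an $(\varepsilon/2,\delta)$-DP Gaussian mechanism. Otherwise both are at distance at least $2\kappa$, and each passes the test with probability at most $\delta$. A dataset in $\mathcal G$ fails the test with probability at most $\delta$. ∎

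### C.1 Proof of Theorem 5.1

Let $X$ be the design and $G=X^\top X$. For a set $J$ of indices, let $X_J$ consist of the rows in $J$, and put $G_J=G-X_J^\top X_J$. Let $\hat\beta$ be least squares on all records, and $\hat\beta_J$ least squares on the records outside $J$.

Let $\mathcal G$ consist of the datasets for which $G_J$ is invertible and $\|\hat\beta-\hat\beta_J\|\le\Delta/2$ for every $|J|\le7\kappa$. Two datasets at distance at most $7\kappa$ agree outside one such $J$. So Lemma C.1 applies to $F=\hat\beta$.

If $\sigma=0$ and $j\ge7\kappa$, the data lies in $\mathcal G$ almost surely with $\Delta=0$. This proves exact recovery.

In general, given $X$, the vector $\hat\beta-\hat\beta_J$ is a centered Gaussian with covariance $\sigma^2(G_J^{-1}-G^{-1})$, of rank at most $7\kappa$. There are $e^{O(\kappa\ln n)}$ sets $J$. By (F3), with probability at least $0.99$ all of them satisfy $\|G_J^{-1}\|\le Cn/j^2$ and $\|X_J\|^2\le Cd$. On this event the Woodbury identity gives
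$$\|G_J^{-1}-G^{-1}\|\le\min\big\{\|G_J^{-1}\|,\ \|G_J^{-1}\|^2\|X_J\|^2\big\}\le Cd/j^2 ,$$
using the first term when $n\le2d$ and the second otherwise.

By a $\chi^2$ tail bound and a union bound, the data lies in $\mathcal G$ with probability at least $0.98$ for $\Delta^2=C\sigma^2\kappa d\ln n/j^2$. Since $\mathbb E\|\hat\beta-\beta_P\|^2=\sigma^2d/(j-1)$, the squared error is at most $C(\sigma^2d/j+d\Delta^2/\varepsilon)$ with probability at least $2/3$. ∎

### C.2 Proof of Theorem 5.2

Now $X$ is fixed, and datasets are label vectors. Define $\mathcal G$ as before, with the condition $\|G^{1/4}(\hat\beta-\hat\beta_J)\|\le\Delta/2$. Apply Lemma C.1 to $F=G^{1/4}\hat\beta$, and multiply the output by $G^{-1/4}$. If $G$ is singular, output $0$.

Write the singular value decomposition as $X=U\Lambda V^\top$, where $U$ is a Haar $n\times d$ frame independent of $\Lambda$. By interlacing, the $l$-th smallest singular value of $X$ is at least the smallest singular value of $X$ with $l-1$ columns removed. By (F3), with probability at least $0.99$ this is at least $c(j+l)/\sqrt n$ for every $l$. Hence
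$$\operatorname{tr}\Lambda^{-1}\le C\sqrt n\ln n,\qquad\|\Lambda^{-1}\|\le C\sqrt n/j .$$

Given $X$, the covariance of $G^{1/4}(\hat\beta-\hat\beta_J)$ is
$$\sigma^2V\Lambda^{-1/2}U_J^\top(I-U_JU_J^\top)^{-1}U_J\Lambda^{-1/2}V^\top.\tag{9}$$
For a fixed unit vector $a\in\mathbb R^n$, the vector $U^\top a$ has the law of the first $d$ coordinates of a uniform point on the sphere. By $\chi^2$ tail bounds, except with probability $Ce^{-cj}$,
$$\Big|1-\|U^\top a\|^2-\frac jn\Big|\le\frac j{4n},\qquad\|\Lambda^{-1/2}U^\top a\|^2\le\frac{C(\operatorname{tr}\Lambda^{-1}+j\|\Lambda^{-1}\|)}n\le\frac{C\ln n}{\sqrt n}.$$

Take a union bound over $1/4$-nets of the unit vectors supported on each $J$. It gives $I-U_JU_J^\top\succeq\frac j{2n}I$ and $\|U_J\Lambda^{-1/2}\|^2\le C\ln n/\sqrt n$ for all $J$. So (9) has norm at most $C\sigma^2\sqrt n\ln n/j$. As before, the labels lie in $\mathcal G$ with probability at least $0.97$ for $\Delta^2=C\sigma^2\kappa\sqrt n\ln^2n/j$.

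With probability at least $2/3$, the squared error is then at most
$$C\Big(\frac{\sigma^2d}j+\frac{\Delta^2}\varepsilon\operatorname{tr}\Lambda^{-1}\Big)\le\frac{C\sigma^2d\ln^3n\,\ln(1/\delta)}{\varepsilon^2j}.\qquad∎$$
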